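# Static input programs universal dynamics in spatial spiking networks at symmetry-breaking bifurcations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations suggest that heterogeneous input turns the symmetry-breaking patterns of spatially extended spiking networks into reliable computations. We prove a universal form of this principle for excitatory and inhibitory leaky integrate-and-fire neurons with threshold-linear escape noise and dense, untuned Gaussian connectivity on a torus. Assume that the uniform state is at a nondegenerate Turing or Turing–Hopf bifurcation, or can be brought to one by silencing a fraction of the neurons. Then, on a large enough torus, a static pattern of input makes a linear readout emulate any dissipative input-driven dynamical system of a given dimension, in slowed time and with arbitrarily small error per unit time. After a start cue, this holds from any bounded initial state, with high probability, for a time exponential in the number of neurons. No synapse is changed.

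---

A cortical circuit can produce many different, reproducible patterns of activity, and it switches between them faster than its synapses are thought to change. Tonic input from other areas is a natural way to select among them [1,2]. It is not clear how much such input can achieve in a circuit whose connectivity is specified only by cell type and distance.

Pyle and Rosenbaum [3] studied a spiking network of this kind. Broad inhibition destabilized its uniform state through a Turing–Hopf bifurcation. Under spatially uniform input the resulting patterns varied from trial to trial, which they attributed to the many patterns made equivalent by symmetry. Under heterogeneous input the patterns were repeatable, and a linear readout could be trained to produce target signals. This evidence was numerical, and it left open which computations are possible.

Here we show that the degeneracy behind the unreliability also makes the network programmable. At the bifurcation, a whole circle of Fourier modes is critical. Because excitation and inhibition have different ranges, a static input can couple these modes through an arbitrary real matrix. Under the assumptions stated below, one fixed network can therefore emulate every dissipative system of a given dimension, including systems whose memory does not fade.

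## Results

We place $N$ excitatory (e) and $N$ inhibitory (i) neurons on the torus $\Gamma=(\mathbb R/L\mathbb Z)^2$. Neuron $j$ has a position $x_j\in\Gamma$ and a label $\xi_j\in[0,1]$, all independent and uniform. Labels only serve to let neighbors receive different inputs. Time is measured in membrane time constants and voltage from threshold. The potentials obey

$$dV_j=(-V_j+F_j(t))\,dt+\sum_kJ_{jk}\,dS_k,\tag{1}$$

where $S_k$ counts the spikes of neuron $k$. A neuron fires with intensity $\phi(V_j)$ and is then reset to $V_{re}<0$. The function $\phi$ is bounded, nondecreasing and zero on $(-\infty,0]$. It has two bounded continuous derivatives on $[0,\infty)$, and $g=\phi'(0^+)>0$.

For $j\neq k$ of types $a$ and $b$, the weights are independent, with

$$J_{jk}=\begin{cases}w_{ab}L^2/(\bar pN)&\text{with probability }\bar p\,G_b(x_j-x_k),\\0&\text{otherwise.}\end{cases}$$

Here $G_b$ is the wrapped Gaussian density of width $\sigma_b$, the constant $\bar p>0$ keeps the probabilities at most one, and $w_{a\mathrm e}>0>w_{a\mathrm i}$.

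Let $\Phi[I](t)$ be the firing rate of an isolated neuron that has received the current $I$ on $(-\infty,t]$. For large $N$, the recurrent current $\mathcal I$ satisfies

$$\mathcal I=Wr,\qquad r_a(x,t)=\int_0^1\Phi[F_a(x,\xi,\cdot)+\mathcal I_a(x,\cdot)](t)\,d\xi,\tag{2}$$

where $(Wr)_a=\sum_bw_{ab}\,G_b*r_b$.

For a constant current $\mu>0$, let $K_\mu(t)$ be the linear response kernel of $\Phi$. We also set $K_0(t)=ge^{-t}$, which is the response just above threshold. Both are justified in Supplementary Note S.1.

Consider a uniform fixed point at which a fraction $\rho_a$ of population $a$ receives total current $\mu_a$, while the rest is silenced. As in [3,4], its eigenvalues are the roots $\lambda$ of

$$\det[\mathrm{Id}-\widetilde W(k)\widehat A(\lambda)]=0,\tag{3}$$

where $\widetilde W_{ab}(k)=w_{ab}e^{-\sigma_b^2|k|^2/2}$ and $\widehat A$ is the Laplace transform of $A=\mathrm{diag}(\rho_{\mathrm e}K_{\mu_{\mathrm e}},\rho_{\mathrm i}K_{\mu_{\mathrm i}})$. We assume a nondegenerate symmetry-breaking bifurcation.

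**(H)** *There are $\rho_a\in(0,1]$, $\mu_a\ge0$, $k_c>0$ and $\omega\ge0$ such that the only solutions of Eq. (3) with $\operatorname{Re}\lambda\ge0$ and $k\in\mathbb R^2$ are $\lambda=\pm i\omega$, $|k|=k_c$. These roots are simple, and they cross the imaginary axis with nonzero speed when both $\rho_a$ are multiplied by a common factor.*

This is a Turing bifurcation if $\omega=0$ and a Turing–Hopf bifurcation if $\omega>0$. The instability may come from the synaptic loop or from the resonance of single neurons. Since $\rho_a<1$ is allowed, the fully active network may be far past the bifurcation.

We next say what it means to compute.

- A *target* is a system $dz/ds=f(z,u(s))$ on $\mathbb R^n$, with $f$ bounded and Lipschitz, and $z\cdot f(z,u)<0$ whenever $|z|=1$.
- A *signal* is a 1-Lipschitz function $u:[0,\infty)\to[-1,1]^m$.
- A *program* is an input $F_j(t)=F_j+Q_j\cdot u(\epsilon t)$, where $F_j$ and $Q_j$ are constant in time.
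- A *readout* $y(s)\in\mathbb R^n$ is a linear combination of the spike counts, divided by $N$, of finitely many local groups of excitatory neurons. Spikes are counted in a window of fixed length ending at $t=s/\epsilon$.
- A *cue* is a bounded input, independent of the signal, that is applied during a finite interval ending at $t=0$.

Programs, readouts and cues depend on a neuron only through its type, position and label. They do not depend on $N$ or on which synapses are present.

**Theorem 1.** *Assume (H). For all $n,m$ there is $L_0$ such that the following holds on every torus with $L\ge L_0$.*

*For each target and all $\delta,V_0>0$, there are a program and a readout, and for each $|z_*|\le1$ there are a cue and a constant $c>0$, with this property. For large $N$, the random network is, with probability at least $1-e^{-cN}$, such that for every signal and all potentials in $[-V_0,V_0]$ at the onset of the cue,*

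$$|y(0)-z_*|<\delta,\qquad \sup_{l\le s\le l+1}|y(s)-z_l(s)|<\delta\quad\text{for all integers }0\le l\le e^{cN}\tag{4}$$

*with probability at least $1-e^{-cN}$. Here $z_l$ solves the target equation with $z_l(l)=y(l)$.*

*If (H) holds with $\rho_{\mathrm e}=\rho_{\mathrm i}=1$, then for any $\eta>0$ we can enlarge $L_0$ so that the heterogeneity is weak: all but an expected fraction $\eta$ of the neurons have $Q_j=0$ and $F_j$ within $\eta$ of the uniform input that sets the fixed point.*

The torus depends on the dimensions of the target, but not on $f$ or $\delta$. Only the number of neurons must grow with the accuracy.

By Gronwall's inequality, Eq. (4) makes the output repeatable on any fixed time interval when $\delta$ is small. If the target contracts distances, every successful trial stays within $O(\delta)$ of the same trajectory up to $s=e^{cN}$. If the target has several stable equilibria, the network retains the selected one for that long.

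Assumption (H) holds on explicit open sets of parameters.

**Proposition 2.** *Let $\kappa=\sigma_{\mathrm i}^2/\sigma_{\mathrm e}^2$ and $\chi=w_{\mathrm{ei}}w_{\mathrm{ie}}/(w_{\mathrm{ee}}w_{\mathrm{ii}})-1$.*

*(a) If $\kappa\ge2$, $\chi>0$, $gw_{\mathrm{ee}}\ge\kappa/(\kappa-1)$ and $g|w_{\mathrm{ii}}|\ge1/(\kappa-1)$, then (H) holds with $\omega=0$.*

*(b) If $\kappa>1$, $gw_{\mathrm{ee}}>2\kappa/(\kappa-1)$, $g|w_{\mathrm{ii}}|>2/(\kappa-1)$ and $\chi$ is large enough in terms of $\kappa$, then (H) holds with $\omega>0$.*

The unstable network of [3] has $\kappa=4$, $\chi=1$ and $|w_{\mathrm{ii}}|=2.5\,w_{\mathrm{ee}}$. With these ratios, Theorem 1 applies whenever $gw_{\mathrm{ee}}\ge4/3$.

Weak heterogeneity cannot have the same effect near a stable uniform state.

**Proposition 3.** *Suppose that $\rho_a=1$, $\mu_a>0$, and Eq. (3) has no root with $\operatorname{Re}\lambda\ge0$. Given $L$ and a bound on the inputs, there is $\eta>0$ with the following property. Suppose that for $t\ge0$ all but a fixed fraction $\eta$ of the neurons receive input within $\eta$ of the uniform input. Then any two solutions of Eq. (2) that share this input and remain within $\eta$ of the fixed point converge to each other.*

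The proof of Theorem 1 uses two kinds of heterogeneity.

The first is a fine spatial modulation of the fraction of active neurons. A grating in the population with shorter projections scatters a critical mode $k'$ to a high wave vector. A grating in the other population scatters it back to a critical mode $k$. The reverse path must cross the broader projections at that high wave vector, and they transmit almost nothing there. This gives a one-way coupling from $k'$ to $k$, and sums of such couplings give any real matrix (Note S.2).

The second consists of small groups of neurons held near threshold, which rectify the local current. Together with the linear couplings, they yield an amplitude equation that can emulate any target (Note S.3). In the Turing–Hopf case, one amplitude is made to oscillate on its own and supplies a phase reference, so no periodic input is needed after the cue. Notes S.4 and S.5 carry the result from amplitudes to rates and from rates to spikes.

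## Discussion

Many universality theorems for recurrent networks and neural fields choose the connectivity to suit the target [5–7]. Reservoir computing leaves it untrained, but it addresses fading-memory tasks unless trained feedback is added [8,9].

The closest result for neural networks is that of Williams et al. [2]. They showed that biases alone let a wide discrete-time rate network with independent random weights approximate finite-time trajectories. Their biases select a subnetwork whose weights happen to match the target. Our program cannot do this, because it never sees the realized synapses. It works through the mean connectivity, which has six parameters and respects Dale's law. The result also holds for noisy spiking neurons and over exponentially long times.

The general strategy of producing many critical modes and then prescribing their reduced dynamics is due to Poláčik [10]. Vakulenko developed it for reaction–diffusion systems with inhomogeneous sources [11]. In those works the equation or its base state is constructed to have the required spectrum. Here symmetry supplies the modes at any given bifurcation satisfying (H), including oscillatory ones. Hoppensteadt and Izhikevich [12] proposed another way to impose connectivity by input, using time-dependent forcing of oscillators with distinct frequencies.

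The result has several limitations. Our neurons have escape noise and dense connectivity, whereas those of [3] are deterministic, so Eq. (3) has no variance term. We verify (H) in the cases of Proposition 2, and not for the resonance-driven instability found numerically in [3]. The proof uses the linear onset of $\phi$ at threshold. The program and cue are designed, whereas the input weights in [3] were random. Finally, we give no useful bounds on $N$ or on the slowdown $1/\epsilon$, and our construction makes both very large.

## Supplementary Note S.1: Response of a single neuron

Throughout, $C,c,\gamma$ are positive constants that may change from line to line. We write $\bar I(t)=\int_0^\infty e^{-\tau}I(t-\tau)\,d\tau$ and $[x]_+=\max(x,0)$.

**Lemma 1.** *Let currents and initial potentials be bounded by $H\ge|V_{re}|$.*

*(a) If two neurons have potentials $v,v'$ at time $t_0$ and receive currents $I,I'$, then their rates at time $t$ differ by at most*

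$$Ce^{-\gamma(t-t_0)}|v-v'|+C\int_{t_0}^te^{-\gamma(t-\tau)}|I-I'|(\tau)\,d\tau.$$

*In particular $\Phi$ is well defined, and it obeys this bound with $t_0=-\infty$.*

*(b) For $\mu>0$ there is a causal kernel with $|K_\mu(t)|\le Ce^{-\gamma t}$ such that, uniformly in time,*

$$\Phi[I]-\Phi[I']=K_\mu*(I-I')+o(\|I-I'\|_\infty)\quad\text{as }I,I'\to\mu\text{ uniformly.}$$

*(c) $\Phi[I]=g[\bar I]_++o(\|I\|_\infty)$ as $\|I\|_\infty\to0$.*

*Proof.* (a) Generate both spike trains by thinning one Poisson process of rate $\sup\phi$. Call a point a *mismatch* if exactly one neuron fires there.

First let $I=I'$ and $t_0=0$. Between mismatches, $d=|V-V'|\le2H$ decays at least as fast as $e^{-t}$. Mismatches have intensity at most $Cd$. From any state, the waiting time $\tau$ to the next mismatch therefore has density at most $Cd(0)e^{-\tau}$, and it is infinite with probability at least $e^{-2CH}$.

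For small $\gamma$, the quantity $\mathbb E[e^{\gamma\tau};\tau<\infty]$ is thus at most $Cd(0)$, and also at most a constant smaller than one. Summing over successive mismatch times $\tau_1,\tau_2,\dots$ gives $\mathbb E\sum_le^{\gamma\tau_l}\le Cd(0)$. Hence $\mathbb E\,d(t)\le Ce^{-\gamma t}d(0)$.

If the currents differ on one unit interval and $d=0$ at its start, the same coupling gives $\mathbb E\,d\le C\int|I-I'|$ at its end. Changing $I$ into $I'$ one interval at a time proves (a).

(b) For $I$ near $\mu$, let $v(t,\tau)$ and $S(t,\tau)$ be the potential and survival probability at time $t$ of a neuron that last fired at $t-\tau$. Then $S\le Ce^{-c\tau}$. The rate $r=\Phi[I]$ satisfies the renewal identities [13]

$$r(t)=\int_0^\infty r(t-\tau)\phi(v)S\,d\tau,\qquad 1=\int_0^\infty r(t-\tau)S\,d\tau.$$

Subtracting them gives

$$r(t)-\int_0^\infty r(t-\tau)q(t,\tau)\,d\tau=1,\qquad q=(\phi(v)-1)S.$$

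At $I=\mu$, the left side is a convolution with symbol $(1+\lambda)\widehat S(\lambda)$. This has no zero in $\operatorname{Re}\lambda\ge0$, since $\widehat S(0)>0$ and $1-\lambda\widehat S$ is the transform of a probability density. By the Paley–Wiener theorem [14], the convolution has a causal inverse on $L^\infty(\mathbb R)$.

The map $I\mapsto q$ is strictly differentiable at $\mu$ in the norm $\sup_t\int|\cdot|\,d\tau$. Indeed, $v$ is affine in $I$, and the unperturbed potential crosses zero once, at positive speed. The corner of $\phi$ therefore matters only on a set of ages of measure $O(\|I-\mu\|_\infty+\|I'-\mu\|_\infty)$. It follows that $r$ is strictly differentiable in $I$. The derivative is a causal convolution, and (a) bounds its kernel.

(c) Let $\alpha=\|I\|_\infty$. Resets only lower the potential, so $V\le\bar I\le\alpha$ and the rate is $O(\alpha)$. Except with probability $O(\alpha\log(1/\alpha))$, no spike occurred in the last $2\log(1/\alpha)$ time units. In that case $\bar I-V=O(\alpha^2)$. Hence $\mathbb E\phi(V)=g[\bar I]_++O(\alpha^2\log(1/\alpha))$. ∎

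By (c), a neuron with current $\alpha(\beta+I)$, where $|I|\le\beta$, has rate $\alpha g\beta+\alpha K_0*I+o(\alpha)$. This is how we realize the operating point $\mu=0$.

## Supplementary Note S.2: Control of the critical modes

**Choosing the critical circle.** Eq. (3) depends on $k$ and $\rho_a$ only through $\rho_ae^{-\sigma_a^2|k|^2/2}$. For any $0<k_1<k_c$, replacing $\rho_a$ by $\rho_ae^{-\sigma_a^2(k_c^2-k_1^2)/2}$ therefore preserves (H) and moves the critical radius to $k_1$.

By Jacobi's two-square theorem, a circle of radius $l\,5^{j/2}$, with $l$ a positive integer, contains at least $4(j+1)$ points of $\mathbb Z^2$. Given $d_0$, every sufficiently large torus thus has a circle of at least $d_0$ wave vectors, with radius $k_1<k_c$ as close to $k_c$ as we wish.

We make this replacement and rename $k_1$ as $k_c$. From now on $\rho_a<1$, and the real span $\mathcal H$ of the critical Fourier modes has dimension at least $d_0$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$.

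**The unperturbed response.** The operator $T(\lambda)=(\mathrm{Id}-W\widehat A(\lambda))^{-1}W$ maps added firing rates to currents. It is a Fourier multiplier with Gaussian decay, so it maps $L^1(\Gamma)$ to $C^1(\Gamma)$. By (H), for small $\gamma$ its only poles in $\operatorname{Re}\lambda\ge-\gamma$ are $\pm i\omega$. Near $i\omega$,

$$T(\lambda)=\frac{v\,\ell^{\mathsf T}\Pi}{\lambda-i\omega}+T_0(\lambda),$$

where $T_0$ is analytic and $v,\ell\in\mathbb C^2$. These vectors are real if $\omega=0$.

The derivative of the critical root with respect to $\log\rho_a$ is $c_a=\ell_a\widehat A_{aa}(i\omega)v_a$. Put $c_0=c_{\mathrm e}+c_{\mathrm i}$. The real part of the root is maximal at $k_c$, so

$$\sigma_{\mathrm e}^2\operatorname{Re}c_{\mathrm e}+\sigma_{\mathrm i}^2\operatorname{Re}c_{\mathrm i}=0.$$

On the other hand, $\operatorname{Re}c_0\ne0$ by (H). It follows that $\sigma_{\mathrm e}\neq\sigma_{\mathrm i}$ and that all of $\ell_a$, $\widehat A_{aa}(i\omega)$ and $v_a$ are nonzero.

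We normalize $v_{\mathrm e}=1+i\omega$. Let $\varpi=2$ if $\omega>0$ and $\varpi=1$ if $\omega=0$. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

**Lemma 2.** *There is a constant $c_1\ne0$, real if $\omega=0$, with the following property. Let $B$ be a real linear map of $\mathcal H$ and $s_1$ a real number such that $c_1B+s_1c_0$ is Hurwitz. Then there are a Hurwitz matrix $\Lambda$ arbitrarily close to it, and real trigonometric polynomials $p=\mathrm{diag}(p_{\mathrm e},p_{\mathrm i})$, such that the following holds with $p_\epsilon=\sqrt\epsilon\,p+\epsilon s_1$.*

*For any bounded source $r^*$ vanishing in the distant past, the causal solution of*

$$I=W[(1+p_\epsilon)A*I+r^*]\tag{5}$$

*is*

$$I=\operatorname{Re}(ve^{i\omega t}Y)+Wr^*+\mathcal E_\epsilon*r^*,\qquad \frac{dY}{dt}=\epsilon\Lambda Y+\varpi e^{-i\omega t}\Pi\ell^{\mathsf T}r^*,\tag{6}$$

*where $Y$ vanishes in the distant past and $\|\mathcal E_\epsilon(t)\|_{L^1\to C^1}\le Ce^{-\gamma t}+o(1)e^{-c\epsilon t}$ as $\epsilon\to0$.*

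*Proof.* We first choose $p$. Its wave vectors will all be longer than $2k_c$, so that $\Pi p_a\Pi=0$. Define

$$\Lambda=s_1c_0+\sum_{a,b}\ell_a\widehat A_{aa}\widehat A_{bb}v_b\;\Pi p_aT_{ab}\,p_b\Pi\qquad(\lambda=i\omega).\tag{7}$$

Only noncritical modes enter $T$ in this formula.

Label the two populations $-$ and $+$, with $\sigma_-<\sigma_+$. For large $|q|$,

$$T_{ab}(q)=w_{ab}\,e^{-\sigma_b^2|q|^2/2}(1+o(1)).$$

Fix critical wave vectors $k,k'$ and $\zeta\in\mathbb C$. For a large integer $j$, put $\theta_j=e^{\sigma_-^2j^2k_c^2/4}$ and

$$p_-=\frac{2\theta_j}{j}\cos((j+1)k'\cdot x),\qquad p_+=2j\theta_j\operatorname{Re}\big(\zeta e^{i(k+jk')\cdot x}\big).$$

Multiplication by $p_-$ sends the critical modes $\pm k'$ to $\mp jk'$, among other wave vectors. All other wave vectors that it produces from critical modes satisfy $|q|^2\ge j^2k_c^2+cj$. Multiplication by $p_+$ sends $-jk'$ to $k$ and $jk'$ to $-k$. The terms of Eq. (7) therefore behave as follows when $j\to\infty$.

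- The operator $\Pi p_+T_{+-}p_-\Pi$ converges to $w_{+-}E$. Here $E$ sends mode $k'$ to $\zeta$ times mode $k$, sends mode $-k'$ to $\bar\zeta$ times mode $-k$, and annihilates the other modes.
- The operator $\Pi p_-T_{--}p_-\Pi$ is $O(j^{-2})$.
- The two terms with $b=+$ are $O\big(j^2\theta_j^2e^{-\sigma_+^2(j-2)^2k_c^2/2}\big)$, which tends to zero.

So the sum in Eq. (7) tends to $c_1E$, where

$$c_1=\ell_+\widehat A_{++}w_{+-}\widehat A_{--}v_-\ne0.$$

Every real linear map of $\mathcal H$ is a finite sum of maps $E$. Add the corresponding gratings, using large values of $j$ that differ by at least five. The cross terms vanish exactly, because their wave vectors cannot return to the critical circle. Thus $\Lambda$ can be made arbitrarily close to $c_1B+s_1c_0$. We now fix $p$.

The transfer function of Eq. (5) is $T_\epsilon=(\mathrm{Id}-Tp_\epsilon\widehat A)^{-1}T$. For small $\epsilon$, it is uniformly bounded in $\operatorname{Re}\lambda\ge-\gamma$ outside the discs of radius $\gamma/2$ about $\pm i\omega$.

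In the disc about $i\omega$, write $U=v$, $U'=\Pi\ell^{\mathsf T}$ and $\Sigma=p_\epsilon\widehat A(\mathrm{Id}-T_0p_\epsilon\widehat A)^{-1}$. Eliminating the regular part gives

$$T_\epsilon=(\mathrm{Id}+T_0\Sigma)\Big[T_0+U(\lambda-i\omega-U'\Sigma U)^{-1}U'(\mathrm{Id}+\Sigma T_0)\Big].$$

Since $\Pi p_a\Pi=0$,

$$U'\Sigma U=\epsilon\Lambda+O(\epsilon^{3/2}+\epsilon|\lambda-i\omega|).$$

Choose a contour $\mathcal C$ in the open left half-plane that encloses the spectrum of $\Lambda$. For small $\epsilon$, all poles in the disc lie inside $i\omega+\epsilon\mathcal C$. Moreover,

$$\epsilon T_\epsilon(i\omega+\epsilon\zeta)\to U(\zeta-\Lambda)^{-1}U'\quad\text{uniformly for }\zeta\in\mathcal C.$$

Finally,

$$T_\epsilon=W+W(1+p_\epsilon)\widehat AW+O(\|\widehat A\|^2)$$

away from the discs. The second term has an exponentially decaying kernel. The third is integrable on vertical lines, by Plancherel's theorem. Invert its Laplace transform and move the line of integration to $\operatorname{Re}\lambda=-\gamma$.

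The line contributes $O(e^{-\gamma t})$. The contour $i\omega+\epsilon\mathcal C$ contributes $e^{i\omega t}Ue^{\epsilon\Lambda t}U'+o(1)e^{-c\epsilon t}$. If $\omega>0$, the contour about $-i\omega$ contributes the complex conjugate. This is Eq. (6). ∎

## Supplementary Note S.3: Universality of the amplitude equation

Amplitudes are real if $\omega=0$ and complex if $\omega>0$. For $\omega=0$, set $\mathcal N(\zeta,\beta)=\mathcal N^0(\zeta,\beta)=[\zeta+\beta]_+$. For $\omega>0$, set

$$\mathcal N(\zeta,\beta)=\frac1\pi\int_0^{2\pi}[\operatorname{Re}(\zeta e^{i\theta})+\beta]_+e^{-i\theta}d\theta,\qquad \mathcal N^0(\zeta,\beta)=\frac1{2\pi}\int_0^{2\pi}[\operatorname{Re}(\zeta e^{i\theta})+\beta]_+d\theta.$$

A *rectifier* is a finite sum

$$\mathcal R(\zeta,u)=\sum_\nu h_\nu\,\mathcal N(\zeta,\beta_\nu+b_\nu\cdot u),\qquad h_\nu\ge0.$$

With $c_2=g\ell_{\mathrm e}\neq0$ and a prime denoting $d/ds$, the amplitude equation will be

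$$Y'=(c_1B+s_1c_0)Y+c_2\sum_{j=1}^J(\Pi\delta_{x^j})\,\mathcal R_j(Y(x^j),u).\tag{8}$$

Here $x^j\in\Gamma$ and $\delta_x$ is a point mass. The output $\pi(Y)$ is a finite linear combination of terms $\mathcal N^0(Y(x^j),\beta)$.

Fix the target and $\delta$. A locally Lipschitz system with continuous output is a *model* if there is a compact set $\mathcal K$ with two properties.

1. For every signal, each solution starting in $\mathcal K$ exists on $[0,1]$ and ends in the interior of $\mathcal K$. Its output stays at distance less than $\delta$ from the target solution with the same initial output.
2. Each point of the closed unit ball is at distance less than $\delta$ from the output of an interior point of $\mathcal K$.

The target itself is a model, with $\mathcal K$ the unit ball. Signals on $[0,1]$ form a compact set, so both properties of a model hold with a uniform margin. This has three consequences.

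**(R1)** A model remains one under sufficiently small uniform changes of its vector field and output on a compact neighborhood of its trajectories.

**(R2)** Suppose that $X'=\mathbf F(X,0,u)$ with output $\pi(X,0)$ is a model, and let $\mathsf H$ be Hurwitz. Then for small $\tau>0$ the locally Lipschitz system

$$X'=\mathbf F(X,Z,u),\qquad Z'=\tau^{-1}\mathsf HZ+\mathbf G(X,Z,u)$$

with output $\pi(X,Z)$ is a model. Indeed, $Z(s)=O(e^{-cs/\tau}|Z(0)|+\tau)$, so we can use the product of $\mathcal K$ with a small ball.

**(R3)** If a complex model commutes with phase rotations and has a phase-invariant output, then $\mathcal K$ can be replaced by its orbit under these rotations. Adding $i\Omega Y$ to the vector field, with $\Omega$ real, then preserves the model property.

**Lemma 3.** *There is $d_0=O((n+m)^2)$, independent of $f$ and $\delta$, with the following property. If $\dim\mathcal H\ge d_0$, then $B$, $s_1$, the points $x^j$, the rectifiers and the output can be chosen so that Eq. (8) is a model with Hurwitz linear part.*

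*Proof. Step 1: sums of functions of one variable.* Kolmogorov's superposition theorem [15] gives, on the cube $[-2,2]^n\times[-1,1]^m$,

$$f_l(z,u)=\sum_{q=1}^{2(n+m)+1}\Psi_{lq}(\psi_q(z,u)).$$

The $\Psi_{lq}$ are continuous, and each $\psi_q$ is a sum of continuous functions of single coordinates. By (R1), we may replace all these functions by smooth ones that are bounded and have bounded derivatives. Consider

$$z_l'=\sum_q\Psi_{lq}(Z_q),\qquad \tau Z_q'=\psi_q(z,u)-Z_q,$$

with output $z$ and initial values $|z|\le1$, $|Z_q|\le1+\sup|\psi_q|$. Both $z$ and $u$ have bounded speed, so $Z_q-\psi_q=O(e^{-s/\tau}+\tau)$.

For small $\tau$ this is a model $X'=\mathbf F(X,u)$ of dimension $D=3n+2m+1$. Each component of $X+\mathbf F(X,u)$ is a sum of functions of single coordinates of $(X,u)$.

*Step 2: rectifiers.* We construct a model of the form

$$z'=s_0z+\mathsf C\,\mathcal R(\mathsf Ez,u),\qquad s_0<0.\tag{9}$$

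Here $s_0=-1$, the matrices $\mathsf C$ and $\mathsf E$ are real, and $\mathcal R$ applies one rectifier to each of the $J=O(D(D+m))$ entries of $\mathsf Ez$. The output is a combination of terms $\mathcal N^0((\mathsf Ez)_j,\beta)$.

If $\omega=0$, take $z=X$. On a compact interval, approximate each function of one variable by a linear combination of translates of $[\,\cdot\,]_+$. Its positive and negative terms give two rectifiers, with opposite columns in $\mathsf C$. Approximate the output in the same way, using further rows of $\mathsf E$ with zero columns in $\mathsf C$. Then apply (R1).

If $\omega>0$, use complex variables $z_0,z_1,\dots,z_D$, and let

$$z_0'=-z_0+\mathcal N(z_0,\tfrac12)/\mathcal N(1,\tfrac12).$$

For $r>0$ we have $\mathcal N(re^{i\theta},\beta)=re^{i\theta}\mathcal N(1,\beta/r)$. Also, $\mathcal N(1,\cdot)$ is real and strictly increasing on $[-1,1]$. Near the unit circle, this equation therefore preserves the phase of $z_0$ and draws $|z_0|$ monotonically to one.

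On $|z_0|=1$, put $X_l=\operatorname{Re}(\bar z_0z_l)$. The equations

$$z_l'=-z_l+z_0\,(X_l+\mathbf F_l(X,u))$$

give $X'=\mathbf F(X,u)$, while $\operatorname{Im}(\bar z_0z_l)$ decays. They are therefore a model on this invariant set.

Expanding the cosine at its maximum gives, as $M\to\infty$ and locally uniformly in $\zeta,\beta$,

$$\sqrt M\,\mathcal N(Mz_0+\zeta,\beta-M)\to\frac{4\sqrt2}{3\pi}\,z_0\,[\operatorname{Re}(\bar z_0\zeta)+\beta]_+^{3/2}.$$

The corresponding limit for $\mathcal N^0$ is half as large and lacks the factor $z_0$. Translates of $[\,\cdot\,]_+^{3/2}$ span a dense subspace of the continuous functions on any compact interval, because every smooth compactly supported function is a fractional integral of order $5/2$.

Take $\zeta=z_p$ to approximate functions of $X_p$. Take $\zeta=0$ and bias $\beta+u_p-M$ to approximate functions of $u_p$. As before, this approximates the equations and the output, and (R1) gives a model on $|z_0|=1$. Thickening the circle to a thin annulus preserves the model property, by continuity and the attraction of $|z_0|$ to one. This proves Eq. (9).

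*Step 3: embedding.* Suppose that Eq. (9) is a model of dimension $D'$, with $\mathsf E$ real and $\mathsf C$ possibly complex. Let $\mathsf R$ and $\mathsf S$ be real matrices of rank $J$ and sizes $J\times d$ and $d\times J$, where $d\ge2J+2D'$. Let $\gamma_1,\gamma_2$ be nonzero constants. We claim that for some real $B$ and $s_2$,

$$Y'=(\gamma_1B+s_2)Y+\gamma_2\,\mathsf S\,\mathcal R(\mathsf RY,u)\tag{10}$$

is a model with Hurwitz linear part, in either of two cases:

- **(i)** $\gamma_1$ and $\mathsf C/\gamma_2$ are real;
- **(ii)** $\gamma_1$ is not real.

Choose a real $\mathsf M_0$ with $\mathsf R\mathsf M_0=\mathsf E$. The kernel of $\mathsf R$ contains a subspace of dimension $2D'$ that meets the range of $\mathsf S$ only at zero. Let the columns of two $d\times D'$ matrices $\mathsf M_1,\mathsf M_2$ form a basis of this subspace.

In case (i), put $\mathsf M=\mathsf M_0+t\mathsf M_1$. For large $t$ the columns of $\mathsf S$ and $\mathsf M$ are independent. So there is a real $\mathsf L$ with $\mathsf{LM}=\mathrm{Id}$ and $\gamma_2\mathsf{LS}=\mathsf C$. With the projection $\mathsf P=\mathsf{ML}$, take

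$$\gamma_1B=s_0-\tau^{-1}(\mathrm{Id}-\mathsf P),\qquad s_2=0.$$

In case (ii), put $\mathsf M=\mathsf M_0+t(\mathsf M_1+i\mathsf M_2)$. For large $t$ the columns of $\mathsf S$, $\mathsf M$ and $\bar{\mathsf M}$ are independent. Choose a complex $\mathsf L$ satisfying the same two identities and also $\mathsf L\bar{\mathsf M}=0$. Then $\mathsf P=\mathsf{ML}$ satisfies $\mathsf P\bar{\mathsf P}=\bar{\mathsf P}\mathsf P=0$. Choose a real $b$ with $\operatorname{Re}(i\gamma_1b)=1$, and take

$$B=\tau^{-1}b\,i(\mathsf P-\bar{\mathsf P}),\qquad s_2=s_0-\tau^{-1}.$$

This $B$ is real. After a common rotation is removed using (R3), the linear part equals $s_0$ on the range of $\mathsf P$. On the kernel of $\mathsf P$ it equals $s_0+\tau^{-1}\mathsf H$, where the eigenvalues of $\mathsf H$ have real parts $-2$ or $-1$.

In both cases, set $z=\mathsf LY$ and $Z=(\mathrm{Id}-\mathsf P)Y$. Then $\mathsf RY=\mathsf Ez+\mathsf RZ$, and (R2) proves the claim.

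*Step 4: conclusion.* The functions $\Pi\delta_x$ span $\mathcal H$. Choose the points $x^j$ so that the $\Pi\delta_{x^j}$ are independent, and take these as the columns of $\mathsf S$. Let $\mathsf RY=(Y(x^j))_j$. Both matrices have rank $J$.

Step 3 with $(\gamma_1,\gamma_2)=(c_1,c_2)$ now gives Eq. (10), unless $c_1$ is real and $c_2$ is not.

In that remaining case $\omega>0$. First apply case (ii) with $\gamma_1=\gamma_2=c_2$, with $d=2J+2D'$, and with coordinate matrices for $\mathsf R$ and $\mathsf S$. Since $\mathcal N(\zeta,\beta)=\zeta$ for $\beta\ge|\zeta|$, the term $c_2BY$ can be written using $d$ further rectifiers near the trajectories. The resulting model has the form (9), with $s_0$ replaced by $s_2<0$ and with $\mathsf C/c_2$ real. Case (i) now applies with $(\gamma_1,\gamma_2)=(c_1,c_2)$.

Finally, put $s_1=s_2/\operatorname{Re}c_0$. Replacing $s_2$ by $s_1c_0$ only adds a rotation, which is allowed by (R3). All dimensions used are $O((n+m)^2)$. ∎

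## Supplementary Note S.4: From amplitudes to firing rates

Choose $L_0$ using Lemma 3 and Note S.2. By (R1), Eq. (8) remains a model when its linear part is replaced by a sufficiently close $\Lambda$ from Lemma 2.

Fix a compact neighborhood of the model's trajectories that also contains the segments from zero to $\mathcal K$. Let $\beta_*$ exceed $1+|v|\,\|Y\|_\infty$ on this neighborhood. Choose $Y_*$ in the interior of $\mathcal K$ with $|\pi(Y_*)-z_*|<\delta$.

**The program.** Let $\alpha>0$ be a small amplitude. Put $\mu_a^\alpha=\mu_a$ if $\mu_a>0$, and $\mu_a^\alpha=\alpha\beta_*$ otherwise. Define the baseline recurrent current

$$\mathcal I^0=W\big(\rho_a(1+p_{\epsilon,a})\Phi[\mu_a^\alpha]\big)_{a=\mathrm e,\mathrm i}.$$

There are three kinds of neurons.

- *Carriers* are the neurons with $\xi<\rho_a(1+p_{\epsilon,a}(x))$. They receive $F=\mu_a^\alpha-\mathcal I_a^0(x)$ and $Q=0$.
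- *Relays* are excitatory. For each term $\nu$ of $\mathcal R_j$, take a group in the disc of radius $\epsilon^{1/4}$ about $x^j$, with measure $\epsilon h_\nu$ in $(x,\xi)$. It receives $F=\alpha\beta_\nu-\mathcal I^0_{\mathrm e}(x)$ and $Q=\alpha b_\nu$. For each term $\mathcal N^0(Y(x^j),\beta)$ of the output, take a similar group of measure $\epsilon^2$, with bias $\beta$ and $Q=0$. Each group occupies a label interval of length $O(\sqrt\epsilon)$. Since $\rho_{\mathrm e}<1$, these intervals can be disjoint from each other and from the carriers.
- All other neurons receive $F=-H$, which keeps them silent. We take $H=2+2L^2\sup\phi\,\max|w_{ab}|\max_b\sup G_b$.

The readout counts the spikes of the output groups over a window of length $2\pi/\omega$, or of length one if $\omega=0$.

**The cue.** Let $t_0=-\epsilon^{-1/2}$. The cue has three phases.

1. All neurons receive $-H$ for a time $T_1$, ending at $t_1=t_0-T_2$.
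2. Let $r^{\rm free}$ be the rates of isolated neurons whose currents switch at $t_1$ from $-H$ to their *resting values*. These values are $\mu_a^\alpha$ for carriers, $0$ for relays and $-H$ for the rest. On $[t_1,t_0]$, carriers and relays receive their resting value minus $Wr^{\rm free}$. The rest receive $-H$.
3. On $[t_0,0]$, apply the program with $u=0$ and add the current $\alpha Wr^{\rm cue}$. Here $r^{\rm cue}_{\mathrm i}=0$ and $r^{\rm cue}_{\mathrm e}=\sqrt\epsilon\operatorname{Re}(e^{i\omega t}Y_*/\ell_{\mathrm e})$.

We extend the input to the earlier past by $-H$. An *$\eta$-solution* is a continuous field $\mathcal I$ that vanishes before $t_1$ and satisfies $\mathcal I=W(r+e)$, with $r$ as in Eq. (2) and $|e|\le\eta$.

**Lemma 4.** *Choose, in this order, $\epsilon$ small, $\alpha$ small, $T_2$ large and $\eta$ small. Then for every signal, the readout of any $\eta$-solution satisfies the inequalities in Eq. (4) for as long as the solution is defined. This remains true if each normalized spike count is changed by at most $\eta$.*

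*Proof.* During the second phase of the cue, $Wr^{\rm free}$ is an exact solution. By Lemma 1(a) and Gronwall's inequality, an $\eta$-solution stays within $Ce^{CT_2}\eta$ of it. For $t\ge t_0$ we may therefore replace all total currents before $t_0$ by their resting values. This changes the rates by at most $C(e^{-\gamma T_2}+e^{CT_2}\eta)$.

Define $I=(\mathcal I-\mathcal I^0)/\alpha+Wr^{\rm cue}$ for $t\ge t_0$, and $I=0$ earlier. As long as $|I|\le\beta_*$, Lemma 1(b,c) shows that $I$ solves Eq. (5) with

$$r^*=r^{\rm cue}+\epsilon\,\mathcal G+e'.$$

The field $\mathcal G$ has only an excitatory component. Apart from transients decaying like $e^{-t}$ after the switches at $t_0$ and $0$, it is

$$\mathcal G=g\sum_{j,\nu}h_\nu\,\chi_j(x)\,[\bar I_{\mathrm e}(x,t)+\beta_\nu+b_\nu\cdot u(\epsilon t)]_+,$$

where $\chi_j$ is the uniform probability density on the $j$th disc.

The remainder $e'$ has four sources. Filtering of the signal and the output groups each contribute $O(\epsilon^2)$ in $L^1(\Gamma)$. The errors in Lemma 1(b,c) contribute $o(1)$ as $\alpha\to0$. The errors above contribute $C(e^{-\gamma T_2}+e^{CT_2}\eta)/\alpha$. Our order of choices thus gives $\|e'\|_{L^1}\le C\epsilon^2$.

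After the cue, $\|r^*\|_{L^1}=O(\epsilon)$. During the third phase it is $O(\sqrt\epsilon)$, for a time $\epsilon^{-1/2}$. Lemma 2 therefore gives

$$I=\operatorname{Re}(ve^{i\omega t}Y)+o(1)\quad\text{in }C^1(\Gamma),$$

uniformly in time as $\epsilon\to0$. Integrating Eq. (6) over the third phase gives $Y(0)=Y_*+o(1)$.

The amplitude $Y$ varies slowly and $v_{\mathrm e}=1+i\omega$. On the $j$th disc we thus have

$$\bar I_{\mathrm e}=\operatorname{Re}(e^{i\omega t}Y(x^j))+o(1).$$

Substitute this in Eq. (6) and pass to the slow time $s=\epsilon t$. Up to $o(1)$ and the transients, the right side is Lipschitz in $(Y,u)$ and periodic in $t$. Its average over $t$ is the right side of Eq. (8), with linear part $\Lambda$.

Integrate over successive periods and apply Gronwall's inequality. On each interval $l\le s\le l+1$ with $Y(l)\in\mathcal K$, the amplitude stays within $o(1)$ of the model solution with the same initial value. The error is uniform in $l$ and in the signal. For $\omega=0$ no averaging is needed.

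For small $\epsilon$, the margin in the definition of a model now gives $Y(l+1)\in\mathcal K$. The same estimates keep $|I|$ strictly below $\beta_*$. Since $I$ is continuous except for jumps of size $O(\sqrt\epsilon)$, that bound never fails, and the argument continues for all $l$.

Finally, the normalized count of an output group equals a fixed positive multiple of $\alpha\epsilon^2\big(\mathcal N^0(Y(x^j),\beta)+o(1)\big)$, up to $O(\eta)$. With suitable readout weights, $y=\pi(Y)+o(1)$. The margin gives Eq. (4). ∎

## Supplementary Note S.5: From firing rates to spikes

The input of Note S.4 is bounded. It divides the neurons into finitely many classes, and within each class it is uniformly Lipschitz in $x$ and independent of $\xi$. Define

$$\mathcal I^N_a(x,t)=\sum_bw_{ab}\frac{L^2}{N}\sum_{k\text{ of type }b}G_b(x-x_k)\,\phi(V_k(t)).$$

We set $\mathcal I^N=0$ before the cue. Let $r^N$ be the rates given by the second formula in Eq. (2), with $\mathcal I^N$ in place of $\mathcal I$.

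**Lemma 5.** *For every $\eta>0$ there is $T$, independent of $T_1$, such that the following holds for some $c>0$ and all large $N$. With probability at least $1-e^{-cN}$, the network is such that, for every signal and every initial state in $[-V_0,V_0]^{2N}$, two estimates hold with probability at least $1-e^{-cN}$. They hold simultaneously at all times from $T$ after the onset of the cue until $e^{cN}$.*

1. *$|\mathcal I^N-Wr^N|\le\eta$.*
2. *The normalized spike count of each class, over the readout window, is within $\eta$ of the value computed from $\Phi[F+\mathcal I^N]$.*

The proof uses the usual coupling for mean-field limits of spiking networks [16], restarted on successive time windows.

*Proof.* Fix a small $\eta'>0$. Let $\bar J$ be the mean of $J$ given the positions. We require two properties of the network.

First, $\|J-\bar J\|_{\ell^\infty\to\ell^1}\le\eta'N$. Since $|J_{jk}|\le C/N$, this follows from Hoeffding's inequality and a union bound over pairs of sign vectors. Second, within each class, the normalized empirical measure of the positions is within $\eta'$ of its mean in the bounded-Lipschitz metric. This follows from Hoeffding's inequality on a finite partition. Both properties hold with probability $1-O(e^{-cN})$.

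Generate the spikes by thinning independent Poisson processes of rate $\sup\phi$. Except with exponentially small probability, every unit interval up to time $e^{cN}$ contains at most $4N\sup\phi$ Poisson points. All potentials are then bounded by a constant independent of $N$, $T$ and $T_1$.

Consider a window of length $T$ and condition on the potentials at its start. Define independent neurons $\widetilde V_j$ with these initial values and the same Poisson points. Drive them by $F_j+\widetilde{\mathcal I}(x_j,\cdot)$, where the deterministic field $\widetilde{\mathcal I}$ is given by the formula for $\mathcal I^N$ with $\mathbb E\phi(\widetilde V_k)$ in place of $\phi(V_k)$. It exists by Lemma 1(a) and Picard iteration.

Count spikes from the start of the window, and let $\mathcal M(t)$ be the total number of mismatches divided by $N$. Until the first mismatch of neuron $j$, integration by parts gives $|V_j-\widetilde V_j|\le2\sup_{\tau\le t}|\Delta_j(\tau)|$. Here, up to $O(1/N)$,

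$$\Delta_j=\sum_kJ_{jk}(S_k-\widetilde S_k)+\sum_kJ_{jk}(\widetilde S_k-\mathbb E\widetilde S_k)+\sum_k(J_{jk}-\bar J_{jk})\,\mathbb E\widetilde S_k.$$

The first sum is at most $C\mathcal M$.

The second is a sum of independent centered variables dominated by Poisson counts. By Bernstein's inequality on a fine time grid, it is at most $\eta'$ for all $j$ and all times in the window, with probability $1-O(e^{-cN})$. Changes between grid points are controlled by the number of Poisson points there.

For the third sum, write $\mathbb E\widetilde S_k$ as the time integral of a bounded rate. The first property of the network then bounds the average over $j$ of its supremum by $CT\eta'$.

Neurons that have had a mismatch contribute at most $\sup\phi$ each. Therefore

$$\frac1N\sum_j|\phi(V_j)-\phi(\widetilde V_j)|\le C\big(\mathcal M+(1+T)\eta'\big).$$

The left side is the derivative of the compensator of $\mathcal M$. The associated martingale has jumps $1/N$ and predictable variation $O(T/N)$, so it stays below $\eta'$ with probability $1-O(e^{-cN})$. Gronwall's inequality gives $\mathcal M\le C_T\eta'$.

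Concentration for the independent neurons, on a grid in space and time, now gives $|\mathcal I^N-\widetilde{\mathcal I}|\le C_T\eta'$ throughout the window. On its second half, Lemma 1(a) yields

$$\mathbb E\phi(\widetilde V_k)=\Phi[F_k+\mathcal I^N(x_k,\cdot)]+O(e^{-\gamma T/2}+C_T\eta').$$

The first term on the right is a bounded Lipschitz function of $x_k$ within each class. The second property of the network therefore lets us replace sums by integrals. This gives the first estimate on the second half of the window.

The second estimate follows in the same way. Normalized spike counts differ from those of the independent neurons by at most $\mathcal M$, and the latter concentrate about their means.

Choose $T$ large and then $\eta'$ small. A union bound over overlapping windows, with a smaller $c$, completes the proof. ∎

**Proof of Theorem 1.** Fix the parameters of Lemma 4. Apply Lemma 5 with a much smaller tolerance $\eta_1$, and take $T_1$ much larger than the resulting $T$.

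Set $\mathcal I=Wr^N$. This field is continuous. It vanishes before $t_1$, since $F+\mathcal I^N<0$ at all earlier times. By Lemma 1(a), replacing $\mathcal I^N$ by $\mathcal I$ in the argument of $\Phi$ changes the rates after $t_1$ by at most $C(\eta_1+e^{-\gamma(T_1-T)})$.

Thus $\mathcal I$ is an $\eta$-solution up to time $e^{cN}$, and its predicted counts are within $\eta$ of the actual ones. Lemma 4 gives Eq. (4), after $c$ is reduced to account for $s=\epsilon t$.

Suppose finally that (H) holds with $\rho_a=1$. Choose $k_1$ close to $k_c$ in Note S.2, so that the new $\rho_a$ are close to one. For small $\epsilon$ and $\alpha$, nearly all neurons are carriers. They have $Q=0$, and their input is close to the uniform value $\mu_a-\sum_bw_{ab}\Phi[\mu_b]$. ∎

## Supplementary Note S.6: Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Take $\mu_{\mathrm e}=\mu_{\mathrm i}=0$. The roots of Eq. (3) are then given by $1+\lambda\in\operatorname{spec}M$, where $M=g\widetilde W(k)\,\mathrm{diag}(\rho_a)$. Multiplying both $\rho_a$ by a common factor multiplies $1+\lambda$ by that factor. So a simple critical root always crosses with nonzero speed.

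Put $t_*=e^{\sigma_{\mathrm e}^2k_c^2/2}$ and $t=t_*e^{-\sigma_{\mathrm e}^2|k|^2/2}\in(0,t_*]$. Define $x=g\rho_{\mathrm e}w_{\mathrm{ee}}/t_*$ and $y=g\rho_{\mathrm i}|w_{\mathrm{ii}}|/t_*^\kappa$. Then

$$\operatorname{tr}M=xt-yt^\kappa,\qquad\det M=\chi xy\,t^{\kappa+1}.$$

A mode is stable exactly when $\operatorname{tr}M<2$ and $P(t):=1-\operatorname{tr}M+\det M>0$.

(a) The conditions $P(1)=P'(1)=0$ amount to $y=(x-1)/(1+\chi x)$ and

$$\kappa\chi x^2+(\kappa-1-(\kappa+1)\chi)x-\kappa=0.$$

This quadratic is negative at $x=1$ and positive at $x=\kappa/(\kappa-1)$. It therefore has a root with $1<x<\kappa/(\kappa-1)\le2$. The equation $P'(1)=0$ gives $0<y<x/\kappa<1/(\kappa-1)$.

For small $k_c$, these values are realized with $\rho_a<1$, and $\operatorname{tr}M<xt_*<2$. Since $P$ is strictly convex, it is positive for $t\neq1$. At $t=1$ the roots are $0$ and $\operatorname{tr}M-2<0$. This is (H) with $\omega=0$.

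(b) Take $x=2\kappa/(\kappa-1)$ and $y=2/(\kappa-1)$. These are realized with $\rho_a<1$ when $k_c$ is small. The trace has its unique maximum, equal to two, at $t=1$.

Suppose $\chi>x^\kappa/y$. Where $\operatorname{tr}M\ge1$ we have $t\ge1/x$, and hence $\det M>1$. It follows that $P>0$ for all $t$. At $t=1$ the roots are $\pm i\sqrt{P(1)}$. This is (H) with $\omega>0$. ∎

**Proof of Proposition 3.** Let $d$ be the difference of the two recurrent currents, and let $\bar d=\limsup_{t\to\infty}\|d(t)\|_\infty$. Write $d=W(A*d+e)$.

By Lemma 1(a), the remote past has no effect on limits as $t\to\infty$. Apply Lemma 1(b) to the neurons with nearly uniform input, and Lemma 1(a) to the remaining fraction. This gives

$$\limsup_{t\to\infty}\|e(t)\|_{L^1}\le o(1)\,\bar d\qquad\text{as }\eta\to0.$$

Now $T(\lambda)$ has no poles in $\operatorname{Re}\lambda\ge-\gamma$. The Laplace inversion in Lemma 2 shows that it is $W$ plus the transform of an integrable kernel from $L^1$ to $C^1$. Hence $\bar d\le o(1)\,\bar d$, and $\bar d=0$ for small $\eta$. ∎
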